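# Optimal Informed Search with a Finite Cue Supply on Rings and Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A searcher can mark its path with a repulsive cue, but the marks carry no direction and their supply is finite. On an interval of length $L$ with a reflecting end, known protocols need a supply of order $L$ to lower the mean search time by a constant factor. Here we ask what the cue is worth once the reflecting end is removed. We consider a lattice walker that knows the target location and its own history and chooses every dose freely, and we optimize over all such protocols as $L\to\infty$. On a ring of $2L$ sites with an antipodal target, a supply $R\sim\alpha\ln L$ with non-integer $\alpha$ lowers the mean time from $L^2$ to $L^2/(1+\lfloor\alpha\rfloor)$, as $\lfloor\alpha\rfloor$ perfectly reflecting flags would. For $\ln L\ll R\ll L$ the optimum is asymptotic to $L^2\ln(L/R)/R$, and any supply proportional to $L$ makes it linear in $L$. For a fixed network of chains with lengths proportional to $L$, and $\ln L\ll R\ll L$, we find the optimum up to $o(L^2)$. It depends only on the bridges of the network, and is $o(L^2)$ exactly when no bridge separates the start from the target.

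---

Avoiding one's own trail is among the simplest ways to use the environment as a memory. Its standard model, the true self-avoiding walk [1,2], has been studied as a search process [3] and as a sampling method [4], and is known to be prone to self-trapping [5]. These works assume an inexhaustible cue. Meyer [6,7] recently asked how a finite supply should be spent by a walker that starts at a reflecting wall and must reach a target at distance $L$. He found that $N$ perfectly reflecting directional flags divide the mean first-passage time (MFPT) by $N+1$. A directionless cue, laid optimally at first visits, instead gives a gain that depends on the supply *per site*, and he identifies the wall as the source of bias that the cue exploits. Here we remove the wall, and find that the cue becomes far more valuable. On a ring, a logarithmic amount does the work of a flag. On the interval, no amount $o(L)$ changes the MFPT at leading order.

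To treat both geometries at once, we fix a finite connected graph $\Gamma$, with loops and multiple edges allowed, a starting vertex $s$ and a target vertex $t\ne s$. Each edge $g$ is replaced by a *chain* of $\lfloor\gamma_gL\rfloor$ bonds, with $\gamma_g>0$ fixed. We write $d$ for the lattice distance from $s$ to $t$. The *interval* joins $s$ to $t$ by one chain of $L$ bonds, and the *ring* joins them by two. Without cue, both have MFPT $L^2$.

The dynamics is that of model III in Ref. [6]. The cue field $c$ is initially zero. At each step the searcher adds a nonnegative dose to its current site $x$, and then jumps to a neighbor $y$ with probability

$$
p_{x\to y}=\frac{e^{-c_y}}{\sum_{z\sim x}e^{-c_z}} . \tag{1}
$$

The interaction strength is absorbed in the unit of cue. An *informed protocol* chooses each dose as an arbitrary, possibly randomized, function of the past trajectory. The doses must sum to at most $R$ on every trajectory, and are not otherwise limited. We denote by $\tau$ the time of arrival at $t$, and by $\bar T^*$ the infimum of $\mathbb E\tau$ over informed protocols. All limits are taken as $L\to\infty$. We state and discuss the results first, and prove them in the End Matter.

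*Search on a ring* – Although the cue is infinitely divisible, its effect on the ring is quantized.

**Theorem 1.** *On the ring:*

*(a) If $R/\ln L\to\alpha\in(0,\infty)$ and $\alpha$ is not an integer, then*

$$
\bar T^*\sim\frac{L^2}{1+\lfloor\alpha\rfloor}. \tag{2}
$$

*(b) If $R/\ln L\to\infty$ and $R/L\to0$, then*

$$
\bar T^*\sim\frac{L^2\ln(L/R)}{R}. \tag{3}
$$

*(c) If $R=rL$ with fixed $r>0$, then $\bar T^*$ is of order $L$. The lower and upper limits of $\bar T^*/L$ are both asymptotic to $r^{-1}\ln(1/r)$ as $r\to0$.*

Equations (2) and (3) are the flag formula $L^2/(N+1)$ of Ref. [6], with $N=\lfloor R/\ln(L/R)\rfloor$. They therefore fix an exchange rate between the two resources. Part (c) concerns the regime in which the interval protocols of Ref. [6] remain diffusive.

The mechanism is as follows. The searcher deposits a small dose $m$. If its next step happens to point towards the target, it deposits $\ln\ell$ there. The bond between the two marks is now a *gate* of resistance $\ell e^m$, whereas the next $\ell$ bonds have total resistance below $2\ell$. The searcher thus advances by $\ell$ in a time close to $\ell^2$, as in a Brownian ratchet [8] whose barriers are placed by feedback [9].

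The difficulty lies in the rare trajectories that fall back through a gate. On the interval, raising the gate makes a fall less likely but lengthens the return by the same factor, so that nothing is gained on average. On the ring, a fallen searcher can leave by the other side, at a cost that does not grow with the height of the gate it fell through. With many gates this alone is not enough, and our protocol also repairs falls by covering its failed attempts with a ramp of cue.

*Search on a network* – A bond is a *bridge* if its removal disconnects the network, and a *separating* bridge if it disconnects $s$ from $t$. The bridges form a forest. For a separating bridge $e$, let $M_e$ be the number of bridges on the side of $s$ that are connected to $e$ within this forest. Set

$$
B=\sum_{e\ \text{separating}}(1+2M_e). \tag{4}
$$

**Theorem 2.** *Fix $\Gamma$, $s$, $t$ and the $\gamma_g$. If $R/\ln L\to\infty$ and $R/L\to0$, then*

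$$
\bar T^*=B+o(L^2). \tag{5}
$$

*If moreover there is no separating bridge and $R\le L/\ln^8L$, then*

$$
\bar T^*\sim\frac{d^2\ln(L/R)}{R}. \tag{6}
$$

Equation (5) amounts to deleting every bond that lies on a cycle, and adding the cue-free times needed to cross the remaining trees. On the interval, $B=L^2$. Attaching a loop of length $\gamma L$ at the origin raises the cue-free MFPT to $(1+2\gamma)L^2$, and the cue removes all of this excess. If the interval is instead cut into $k$ equal pieces, joined through rings whose size is any fixed fraction of $L$, then $B\sim L^2/k$. Enlarging the domain can therefore shorten the optimal search by an arbitrary factor.

Our lower bounds adapt the potential method of Amir, Benjamini, Gurel-Gurevich and Kozma [10] for walks among changing conductances. They study recurrence, and already point out that adaptive changes act differently on trees and on graphs with cycles. The potentials used here also account for elapsed time and spent cue.

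*Outlook* – For an informed searcher on these networks, the value of a small directionless supply is set by topology. Cycles let the searcher turn cue into gates at a logarithmic price, while separating bridges keep their diffusive cost. The results are asymptotic, and rely on doses concentrated on a few sites, which smooth continuum profiles do not describe. We have not determined the crossover at integer $\alpha$, nor whether Eq. (6) extends to all $R\ll L$ in the presence of junctions. Blind protocols on the ring, and lattices of higher dimension, are also left open.

## End Matter

*Appendix A: Frozen fields* – Rule (1) is the random walk with conductances $w_{xy}=e^{-c_x-c_y}\le1$. A bond has resistance $1/w$, and along a chain we write $w_i=w_{i,i+1}$. The letter $C$ denotes constants that depend only on $\Gamma$ and the $\gamma_g$. We use four standard facts about a fixed field [11,12].

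- **(A1)** The mean commute time between two sites is twice the total conductance times their effective resistance. Hence, if a path of resistance $\Omega$ joins $x$ to $y$, the mean time from $x$ to $y$ is at most $CL\Omega$.
- **(A2)** The mean time to cross a bridge $e$ from one of its ends is $1+2W/w_e$, where $W$ is the total conductance on that side.
- **(A3)** On a chain, let $\Omega_-$ and $\Omega_+$ be the resistances from the walker to a site on its left and to a site on its right. It reaches the left site first with probability $\Omega_+/(\Omega_++\Omega_-)$.
- **(A4)** A simple random walk leaves a site $v$ by a given bond at most $\operatorname{dist}(v,v')$ times on average before it hits $v'$.

In the upper bounds we let the walk continue if it meets $t$ earlier than planned. This only overestimates the time and the cue used.

*Appendix B: The price of a gate* – Let $\kappa$ be the largest number of chains in a simple path from $s$ to $t$. We show that for every protocol and all real $\ell,h\ge1$,

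$$
\mathbb E\tau\ge2\ell d-\big(\kappa+\lfloor R/h\rfloor\big)\ell^2-2\ell e^hR-10\ell(R+\kappa). \tag{7}
$$

When the searcher enters a chain, label its sites $0,\dots,n$ from the end of entry. Put $\Lambda=2\ell e^h$ and define, in the current field,

$$
\mu_0=w_0,\qquad \mu_i=\min\{2\ell,\ \Lambda w_i,\ \mu_{i-1}+w_{i-1}+w_i\},\qquad F(x)=\sum_{i<x}\frac{\mu_i}{w_i}.
$$

The entering step raises $F$ from $0$ to $1$. A step from an interior site $x$ changes $F$ on average by

$$
\frac{\mu_x-\mu_{x-1}}{w_{x-1}+w_x}\le1 .
$$

A dose $a$ at $x$ affects only the last term of $F(x)$. That term is multiplied by at most $e^a$ and remains at most $\Lambda$. It therefore increases by at most $\Lambda(1-e^{-a})\le\Lambda a$.

Assign a score to each chain. Until the chain has been traversed from end to end, its score is $F$ at the searcher's position when the searcher is inside it, and zero otherwise. At the first traversal, the score is frozen at $F(n)$. The total score $G$ is bounded, and the estimates above give

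$$
\mathbb EG_\tau\le\mathbb E\tau+\Lambda R. \tag{8}
$$

We now bound $F(n)$ for any field with total cue $S$ on the interior sites of the chain. Discard the two end bonds. Call each remaining bond *heavy* if $c_i+c_{i+1}>h$, and *light* otherwise. There are at most $2S$ heavy bonds. Distinct maximal runs of heavy bonds share no site, so there are at most $\lfloor S/h\rfloor$ runs. The light bonds thus form at most $1+\lfloor S/h\rfloor$ stretches, of total length at least $n-2-2S$.

A light bond has $\Lambda w_i\ge2\ell$. Number the bonds of a light stretch by $k=0,1,\dots$, and put $\sigma=\sum_k(1-w_k)$. By induction,

$$
\mu_k\ge\min\Big\{2\ell,\ w_k+2\sum_{j<k}w_j\Big\}\ge\min\{2\ell,\ 2(k-\sigma)_+\}.
$$

Comparison with an integral gives $\sum_k(2\ell-\mu_k)\le\ell^2+2\ell\sigma+2\ell$. The values of $\sigma$ sum to at most $2S$, because $1-w_i\le c_i+c_{i+1}$. Since $\mu_i/w_i\ge\mu_i\ge0$,

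$$
F(n)\ge2\ell n-\big(1+\lfloor S/h\rfloor\big)\ell^2-10\ell(S+1).
$$

At time $\tau$ the traversed chains contain a simple path from $s$ to $t$. Summing along it and using Eq. (8) proves Eq. (7).

From now on, let $\lambda=\ln(L/R)$, which tends to infinity when $R\ll L$. Take $h=\lambda-\ln\lambda$, so that the last two terms of Eq. (7) are $o(\ell L)$. On the ring $\kappa=1$, and the choice $\ell=L/(1+\lfloor\alpha\rfloor)$ gives the lower bound in Eq. (2). When $R\gg\ln L$, the choice $\ell=d\lambda/R=o(L)$ gives the lower bounds in Eqs. (3) and (6).

*Appendix C: The cost of a bridge* – Fix a separating bridge $e_0=(v,v')$, with $v$ on the side of $s$. Let $\mathcal T$ be the tree formed by $e_0$ and the bridges counted in $M_{e_0}$, rooted at $v'$. For a bond $e$ of $\mathcal T$ and a chain $g$, let $W_{e,g}$ be the total conductance of the bonds of $g\cap\mathcal T$ strictly below $e$. With $R'$ the unspent supply, define

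$$
W_e=\sum_g\big(W_{e,g}-2R'\big)_+,\qquad \Phi(x)=\sum_{e\in[x,v']}\Big(1+\frac{2W_e}{w_e}\Big),
$$

where $[x,v']$ is the path from $x$ to the root. Since all bonds of $\mathcal T$ are bridges, deleting them leaves components that each contain exactly one site of $\mathcal T$. We extend $\Phi$ as a constant on each component.

A dose $a$ lowers each $W_{e,g}$ by at most $2a$, lowers $R'$ by $a$, and raises no conductance. Hence it decreases neither $W_e$ nor $\Phi$.

Consider next a site $x\ne v'$ of $\mathcal T$, with parent bond $e$ and child bonds $e_i$. Each chain meets at most one branch below $x$, so $W_e\le\sum_i(W_{e_i}+w_{e_i})$. It follows that

$$
\sum_{y\sim x}w_{xy}\,[\Phi(y)-\Phi(x)]=-w_e-2W_e+\sum_i(w_{e_i}+2W_{e_i})\ge-\sum_{y\sim x}w_{xy}.
$$

Thus $\Phi$ at the searcher's position, plus the elapsed time, is a submartingale until $v'$ is reached. The function $\Phi$ is bounded for fixed $L$ and $R$, and $\Phi(v')=0$. Initially $W_{e_0}\ge M_{e_0}-CR$, and this remains true at all times.

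The mean time between the first arrivals at $v$ and at $v'$ is therefore at least $1+2M_{e_0}-CR$. These time intervals are disjoint for different separating bridges. Consequently $\bar T^*\ge B-CRL$ for every $R$, which gives the lower bound in Eq. (5).

*Appendix D: Building one gate* – Our protocols are made of *stages*. Label the sites by integers increasing in the desired direction of travel. A stage has a gate site $y$, a length $\ell$, a margin $m\ge3$ and a maximal number $K$ of attempts. We require that the sites $y-2K-1,\dots,y+\ell-1$ have degree two, and that $y-2,\dots,y+\ell$ are initially free of cue.

Put $x_j=y+1-2j$. The stage starts at $x_1=y-1$, and attempt $j$ starts at $x=x_j$. From the field present at the start of the attempt, compute the levels

$$
b_x=mj+\max_{x-2\le i\le y}c_i,\qquad b_z=mj+\max_{z\le i\le y}c_i\quad(x<z<y),\qquad b_y=\ln\ell. \tag{9}
$$

Whenever the searcher is at a site $z\in[x,y]$, it tops $c_z$ up to $b_z$. It deposits nowhere else. If it reaches $y+\ell$, the stage *succeeds*. If it first reaches $x-2=x_{j+1}$, the attempt is *lost* and the next one begins. After $K$ lost attempts the stage *fails*. Note that $b_x\ge\dots\ge b_{y-1}\ge m$, and that a lost attempt leaves the searcher behind all the bonds modified in the stage.

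Call a site $z$ *good* if $c_{z+1}\le c_{z-1}$, and *bad* otherwise.

**Lemma.** *Suppose that, at the start of the stage, at least half of $x_1,\dots,x_k$ are good for every $k\le K$. Then, conditionally on the past:*

*(a) an attempt that has reached $y$ is lost with probability at most $2e^{-m}$;*

*(b) for $k\le K$, the first $k$ attempts are all lost with probability at most $(3/4)^{k/2}$;*

*(c) the mean duration of the stage is at most $\ell^2/(1-2e^{-m})+C\ell$.*

*Proof.* (a) Once $y$ is topped up, the bond $(y-1,y)$ has resistance at least $\ell e^m$. The resistance from $y$ to $y+\ell$ is $2\ell-1$. Apply (A3).

(b) Earlier attempts of the stage do not modify $c_{x_j\pm1}$. If $x_j$ is good, the first step of attempt $j$ is therefore forward with probability at least $1/2$. At the first visit to each $z\in(x_j,y)$, the backward probability is at most $e^{c_{z+1}-b_{z-1}}\le e^{-mj}$. With (a), the attempt succeeds with probability at least $\frac12(1-2je^{-mj}-2e^{-m})\ge\frac14$.

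(c) Consider attempt $j$. Since $b_x\ge c_{x-2}$, each visit to $x-1$ ends the attempt with probability at least $1/2$. Steps into and out of $x-1$ thus number at most $4$ on average. The other steps form a walk reflected at $x$, possibly stopped early.

The field is frozen between the attempt's first visits to $z$ and to $z+1$. By (A2), that passage takes at most $1+2\sum_{x\le i<z}w_i/w_z$ of these steps on average. For $z<y$ each ratio is at most $1$, because $b_i+b_{i+1}\ge b_{z-1}+b_z\ge c_{z+1}+b_z$. For $z>y$ it is also at most $1$, since $w_z=1$. For $z=y$ it is at most $\ell$.

Summing, the attempt takes on average at most $4j^2$ such steps before reaching $y$. If it does reach $y$, it takes on average at most $\ell^2+8j\ell$ more. By (a), the expected number of attempts that reach $y$ is at most $1/(1-2e^{-m})$. By (b), all terms other than $\ell^2$ contribute at most $C\ell$ in total. ∎

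*Appendix E: A bounded number of gates* – An *isolated* stage is one with $K=m$, run where all the sites $y-2K-1,\dots,y+\ell$ are free of cue. We also declare it failed as soon as an attempt is lost after reaching $y$. By the Lemma, it fails with probability at most

$$
q(m)=2e^{-m}+(3/4)^{m/2}.
$$

All its marks other than $c_y$ are at most $m^3$. It therefore uses at most $\ln\ell+2m^4$ of cue, and adds at most $(2m+1)\ell e^{2m^3}$ to the sum of all bond resistances.

Fix $U$ and $\varepsilon>0$. Consider a protocol that runs at most $U$ isolated stages, with margins $m_1\le\dots\le m_U$, on chains that are not bridges. It stops depositing at the first failure. If stage $n$ fails, a path to $t$ avoids every bond modified in that stage. By (A1), the remaining mean time is at most $C_nL^2$, where $C_n$ depends on $m_1,\dots,m_{n-1}$ but not on $m_n$ or $L$.

Choose the margins successively, so large that $C_nq(m_n)\le\varepsilon/U$ and $(1-2e^{-m_n})^{-1}\le1+\varepsilon$. Failures then contribute at most $\varepsilon L^2$ to $\mathbb E\tau$. Every trajectory uses at most $U\ln L+O(1)$ of cue.

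To prove Eq. (2), take $U=\lfloor\alpha\rfloor$ and $\ell=\lfloor L/(U+1)\rfloor$. Let the searcher diffuse to distance $\ell$ from $s$, which takes a mean time $\ell^2$. Then run $U$ isolated stages of length $\ell+O(1)$ along that side of the ring. The supply suffices because $\alpha>U$, and $\mathbb E\tau\le(U+1)\ell^2+C\varepsilon L^2$ for large $L$. Letting $\varepsilon\to0$ proves Theorem 1(a).

To prove Eq. (5), follow a shortest path from $s$ to $t$. It consists of non-bridge chains and of maximal runs of separating bridges.

On a non-bridge chain, wait until the searcher is $2m_U+2$ sites into the chain. This takes a mean time $O(L)$ by (A1). Cross the remainder in $\lceil1/\varepsilon\rceil$ isolated stages of nearly equal length, in a mean time at most $C\varepsilon L^2$.

Now consider a run of bridges from $v$ to $v'$, and let $\mathcal T$ be the tree of the bridge forest that contains it. Because $\mathcal T$ consists of bridges, the only chain touching it that can already carry cue is the one by which the searcher arrived. There is thus no cue within distance $2\delta L$ of $\mathcal T$, where $\delta$ is a sufficiently small constant multiple of $\varepsilon$.

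Let the searcher walk freely until it hits $v'$, with one exception. Whenever its distance from $\mathcal T$ reaches

$$
\rho=\lfloor\delta L\rfloor-(2m_U+3)n,
$$

where $n$ counts the stages already used for this run, it performs an isolated stage of length $\rho-1$ back to $\mathcal T$. The decrease of $\rho$ ensures that the sites this stage needs are free of cue. If more than $\delta^{-2}$ stages would be needed, deposition stops for good.

Until deposition stops, the steps along $\mathcal T$ form a simple random walk on $\mathcal T$. By (A2), their mean number is at most $\sum(1+2M_e)$, summed over the run. At a vertex all bonds are equally likely, so (A4) bounds the mean number of excursions out of $\mathcal T$ by $CL$.

Each excursion lasts at most $\delta L$ steps on average before it returns or triggers a stage. It triggers one with probability $1/\rho\le2/(\delta L)$. The mean number of stages is therefore at most $C/\delta$, and excursions and stages together take a mean time at most $C\delta L^2$.

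By Markov's inequality, the limit of $\delta^{-2}$ stages is exceeded with probability at most $C\delta$. In that event a cue-free path leads through $v'$ to $t$, and (A1) bounds the remaining mean time by $CL^2$.

The total number of stages is bounded by a constant $U$ independent of $L$, so any supply $R\gg\ln L$ suffices. We obtain $\mathbb E\tau\le B+C\varepsilon L^2$ for large $L$. Letting $\varepsilon\to0$ proves Eq. (5).

*Appendix F: Many gates* – It remains to prove the upper bounds in Eqs. (3) and (6). Fix $\eta\in(0,1/2)$, and set

$$
N=(1-2\eta)R/\lambda,\qquad \ell=d/N,\qquad m=\min\{3\ln N,\sqrt{\ln\ell}\}.
$$

All three tend to infinity, and $\ln\ell\sim\lambda$. We call the case $N\le\ln^{40}L$ *sparse*. In that case $m=3\ln N$ for large $L$. Put $u=\ln N$ in the sparse case and $u=\ln L$ otherwise, and let $K=\lceil u^8\rceil$. In both cases, for large $L$,

$$
\ln N\le u,\qquad m\le3u,\qquad K^4=o(N). \tag{10}
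$$

Cover a shortest path by $(1+o(1))N$ stages of length $(1+o(1))\ell$, consecutive within each chain, with parameters $m$ and $K$. On the ring the first stage starts at $s$. On a general network, the searcher first waits until it is $2K+2$ sites into each chain. By (A1) this costs $CKL$ in total, which is $o(L\ell)$ when $R\le L/\ln^8L$. This is the only use of that restriction.

We first check the hypothesis of the Lemma. A stage that succeeds at attempt $J$ leaves the levels (9) on $[x_J,y]$ and no cue beyond $y$. The only sites it can make bad are $x_J-1$, $x_J$ and $y-1$. Earlier gates are spaced by $(1+o(1))\ell$, so at most $7k/\ell\le k/2$ of the sites $x_1,\dots,x_k$ of a new stage are bad.

We next bound the cue used. Let $J_n$ be the number of attempts in stage $n$. Let $A_n(z)$ be the larger of $\ln2\ell$ and the highest cue at sites $\ge z$ of the current chain, after stage $n$. Applying Eq. (9) attempt by attempt gives

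$$
A_n(z)\le A_{n-1}(z-2)+mJ_n^2 .
$$

Moreover, $A_i(z)=\ln2\ell$ if $z$ lies beyond gate $i$, or if no stage has yet been run on the chain. Gates are at least four sites apart. Iterating $J_n$ times therefore shows that the at most $2J_n$ sites marked in stage $n$ have height at most

$$
\ln2\ell+m\sum_{n-J_n<i\le n}J_i^2 . \tag{11}
$$

Call a stage *clean* if $J_n\le\ell/4$ and no attempt is lost after reaching its gate. A clean stage meets no earlier cue, so all its marks except the one at the gate are at most $mJ_n^2$. By the Lemma, a stage is unclean with conditional probability at most $2e^{-m}+C(3/4)^{\ell/8}=o(1)$.

Separating the pairs with $J_i\le J_n$ from those with $J_i>J_n$ gives

$$
\sum_n\ \sum_{n-J_n<i\le n}J_nJ_i^2\le2\sum_nJ_n^4 .
$$

The first $n$ stages therefore use at most

$$
n\ln2\ell+\sum_{i\le n}Y_i,\qquad Y_i=2J_i\ln(2\ell)\,\mathbf 1_{\{i\text{ unclean}\}}+4mJ_i^4 . \tag{12}
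$$

The conditional moments of $J_i$ are bounded by part (b) of the Lemma. The Cauchy–Schwarz inequality and $m=o(\ln\ell)$ then give $\mathbb E[Y_i^2\mid\text{past}]=o(\ln^2\ell)$, uniformly in $i$ and in the past.

We can now complete the protocol. Deposition stops for good if a stage fails. It also stops after a successful stage $n$ if any of the following holds:

1. $\sum_{i\le n}Y_i>\eta R$;
2. $J_n>u^2$;
3. the case is sparse and the stage is unclean.

By Eq. (10), the last stage run has $Y_n\le CK^4\ln\ell=o(R)$. Equation (12) then bounds the total cue by $(1-\eta+o(1))R$ on every trajectory, so the protocol is admissible.

Each of the three rules is triggered with probability $o(1/N)$. For the first, set $Y_i=0$ for stages that are not run. The conditional means of the $Y_i$ sum to $o(R)$. The centered sum is a martingale of variance $o(N\ln^2\ell)=o(R^2/N)$, and Chebyshev's inequality applies. For the second rule, the probability is at most $CN(3/4)^{u^2/2}$. For the third, it is at most $CN[N^{-3}+(3/4)^{\ell/8}]$.

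After any of these stops, the rest of the shortest path is free of cue. By (A1), they contribute $o(L^2/N)$ to $\mathbb E\tau$.

Some stage fails with probability at most $CN(3/4)^{K/2}$. In that event no earlier stage has triggered a rule, so the earlier stages have modified at most $CNu^2$ bonds. Each of these bonds was left with resistance at most $\ell e^{7u^7}$. In the sparse case, this holds because the stages were clean, which gives the bound $2\ell e^{2mu^4}$. Otherwise Eq. (11) gives the bound $4\ell^2e^{2mu^6}$, and $\ell\le L=e^u$.

The current chain is not a bridge, so a path to $t$ avoids the bonds modified by the failed stage. Its resistance is at most $CLe^{8u^7}$. By (A1) and Eq. (10), failures contribute at most

$$
CNL^2e^{8u^7}(3/4)^{u^8/2}=o(L^2/N).
$$

Finally, by part (c) of the Lemma, the stages themselves take a mean time at most $(1+o(1))N\ell^2$. Hence

$$
\mathbb E\tau\le(1+o(1))\,\frac{d^2\ln(L/R)}{(1-2\eta)R}.
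$$

Letting $\eta\to0$ proves Eqs. (3) and (6).

If the small-$r$ asymptotics in Theorem 1(c) failed, we could choose $r_k\to0$, and $L_k$ so large that $r_kL_k/\ln L_k\to\infty$, along which Eq. (3) fails. This contradiction proves those asymptotics. Since $\bar T^*\ge L$ and $\bar T^*$ is nonincreasing in $R$, it is of order $L$ for every fixed $r>0$. ∎
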